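\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\textbf{An Economic Order Quantity Formula\\ for Procurement with L\'evy Prices\\ and Fixed Ordering Costs}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.} A firm buys a non-perishable commodity at an exponential L\'evy spot price in order to meet an independent random demand at an exponential time. Holding costs are convex and every order costs a fixed amount $K$. We impose a regularity condition on the demand and the holding cost. Of the price we ask only that it can rise and that its discounted value at the demand time has finite mean. We construct an explicit price-dependent $(s,S)$ policy whose return is within $O(K)$ of the optimum, and we find the exact asymptotic loss caused by the fixed cost as $K\downarrow0$.

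The loss has the classical order $K^{2/3}$ if and only if the log-price creeps upwards. It has order $K$ if and only if the price needs a positive time to exceed its starting point. Normal inverse Gaussian prices produce every exponent in between. If the distribution function of the maximal log-price over an exponential horizon varies regularly at zero with index $\rho\in(0,1)$, the exponent is $2/(2+\rho)$, and the rescaled order sizes of every asymptotically optimal family of policies converge to the reciprocal of a generalized arcsine variable.

\smallskip
\noindent\textbf{MSC2020 subject classification}: 93E20, 60G51, 49N25, 90B05.

\section{Introduction}

A fixed charge per order forces a buyer to procure in lots. Inventory theory asks how large the lots should be and how much profit the charge destroys. In discrete time an $(s,S)$ policy is optimal (Scarf, 1960), also under Markovian purchase prices (Kalymon, 1971), but its two levels come from a dynamic program rather than from a formula. Without the fixed charge, continuous time models do give formulas. Guo, Kaminsky, Tomecek, and Yuen (2011) solve a spot market model with geometric Brownian prices. Chiarolla, Ferrari, and Stabile (2015), henceforth CFS, allow exponential L\'evy prices and convex holding costs, and show that the optimal inventory tracks the running maximum of a \textsl{base inventory} process. In their explicit solution jumps affect the constants but not the form of the policy. They close by proposing the problem with fixed ordering costs, for which they expect an $(s,S)$ rule.

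This is an impulse control problem in two variables, price and inventory, and no scaling removes one of them. The explicit solutions for L\'evy processes in Yamazaki (2017), Christensen and Salminen (2017) and Christensen and Sohr (2020) concern a single state variable. Small fixed costs are known to have large effects (\O ksendal, 1999), and precise asymptotics are available for continuous noise (Altarovici, Muhle-Karbe, \& Soner, 2015; Cai, Rosenbaum, \& Tankov, 2017). Two works with jumps are closest to our question. Framstad (2014) adds a fixed cost $K$ to a singular extraction problem for a jump-diffusion. Under suitable conditions he bounds the loss by the order $K^{2/3}$, using interventions of order $K^{1/3}$, and he points out degenerate cases. Rosenbaum and Tankov (2014) obtain rates that depend on the jump activity in a two-sided hedging problem. They assume stable-like jumps of index in $(1,2)$ and optimize within a class of hitting time rules.

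Here we add a fixed cost to the model of CFS without deterioration, and we optimize over all policies. The demand and the holding cost must satisfy a regularity condition (Assumption \ref{A2}), while the small jumps of the price are arbitrary. Let $M$ be the maximum of the log-price up to an independent exponential time, and set
\[
\Phi(s)=\max_{h}\ \E\Big[s(h-M)^+-\tfrac12\big((h-M)^+\big)^2\Big].
\]
Our economic order quantity formula is the equation $w(x)\Phi(\sigma)=K$, where $w$ is an explicit function of the log-price $x$. Its solution $\sigma$ says how far the log-price may run beyond the frictionless purchase threshold before the firm orders, and the maximizing $h$ gives the lot size. We prove that the resulting $(s,S)$ policy falls short of the optimum by at most a constant multiple of $K$ (Theorem \ref{main}). It therefore wastes the cost of a bounded number of orders, even when the number of orders diverges.

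This determines the loss from the fixed cost as $K\downarrow0$, constant included (Theorem \ref{loss}). The $K^{2/3}$ law holds exactly when the log-price can cross a level upwards without jumping over it. More generally, if $\Q(M\le h)$ varies regularly at zero with index $\rho$, the loss has exponent $2/(2+\rho)$. For CGMY prices with activity $Y\in(1,2)$ the exponent is $4/(4+Y)$, and for normal inverse Gaussian prices it varies continuously with the drift. When $\rho>0$ we also show that every asymptotically optimal family of policies has the same limiting behaviour as ours: the same discounted number of orders, the same order-up-to levels and the same law of order sizes (Theorem \ref{rigid}). For $\rho<1$ that law has infinite mean. To our knowledge these results are new. We do not claim that our policy is exactly optimal for a given $K>0$.

The proofs draw on several known ideas. We treat each unit of the commodity as an optimal stopping problem (cf.\ Karatzas \& Shreve, 1984) and write its payoff as an expected function of the maximum (Mordecki, 2002; Bank \& El Karoui, 2004; Christensen \& Salminen, 2017). We then split the fixed cost among the units, as in the dual of deterministic lot-sizing (Levi, Roundy, \& Shmoys, 2006). The equation for $\sigma$ is a local version of the area condition in stationary inventory models (Zheng, 1992; Bensoussan, Liu, \& Sethi, 2005; Christensen \& Sohr, 2020). The new step is a choice of cost shares that nearly closes the gap between the upper and lower bounds for every L\'evy process. It needs no smoothness of the value function, only subadditivity of the distribution function of $M$.

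Section \ref{sec2} states the problem and Section \ref{sec3} decomposes it into single units. Section \ref{sec4} constructs the policy and proves its guarantee. Section \ref{sec5} treats small fixed costs, and Section \ref{sec6} works out standard price models.

\section{Problem Formulation}\label{sec2}

Let $X$ be a L\'evy process with $X_0=0$ on a complete probability space $(\Omega,\mathcal G,\Q)$, and let $\{\F_t\}$ be its usual filtration. The spot price is $P_t=e^{X_t}$. The firm starts with inventory $y\ge0$, discounts at rate $r>0$, and pays holding costs at rate $c(u)$ while it stores $u$ units. A demand $D\ge0$ arrives at time $\Theta$. An inventory $u$ then yields $P_\Theta G(u,D)$, where
\[
G(u,D):=\alpha\min\{u,D\}-\alpha_p(D-u)^++\alpha_s(u-D)^+ .
\]
The premium, penalty and salvage factors satisfy $\alpha\ge1$, $\alpha_p\ge0$, $0<\alpha_s\le1$ and $\bar\alpha:=\alpha+\alpha_p-\alpha_s>0$.

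\begin{assumption}\label{A1}\hfill
\begin{enumerate}
\item $X$, $\Theta$ and $D$ are independent, $\Theta$ is exponential with rate $\lambda>0$, and $D$ has finite mean and a continuous distribution function $F_D$.
\item $\E[P_t]=e^{\delta t}$ with $\delta<\beta:=r+\lambda$, and $X$ is not a.s.\ nonincreasing.
\item $c$ is convex, increasing and continuously differentiable, with $c(0)=0$.
\end{enumerate}
\end{assumption}

A policy $\nu=(\tau_i,Y_i)_{i\ge1}$ consists of stopping times $0\le\tau_1\le\tau_2\le\dots\le\infty$ and levels $y=Y_0\le Y_1\le\dots$, with $Y_i$ measurable with respect to $\F_{\tau_i}$. Its inventory is $Y(t):=y+\sum_i(Y_i-Y_{i-1})\one_{\{\tau_i<t\}}$. Terms with $\tau_i=\infty$ are omitted from all sums. The policy is admissible if
\begin{equation}\label{adm}
\E\sum_i e^{-\beta\tau_i}\big[1+P_{\tau_i}(Y_i-Y_{i-1})+c(Y_i)-c(Y_{i-1})\big]<\infty .
\end{equation}
Its discounted number of orders is $N(\nu):=\E\sum_ie^{-\beta\tau_i}$. Given a fixed cost $K>0$, its return is
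\begin{multline*}
\J_K(\nu):=\E\Big[e^{-r\Theta}P_\Theta G(Y(\Theta),D)-\int_0^\Theta e^{-rt}c(Y(t))\,dt\\
-\sum_{\tau_i<\Theta}e^{-r\tau_i}\big(K+P_{\tau_i}(Y_i-Y_{i-1})\big)\Big].
\end{multline*}
Let $V_K$ be the supremum of $\J_K$ over admissible policies. Let $V_0$ be the value of the problem of CFS, in which there is no fixed cost and purchases may also be continuous.

Take an exponential time $\ee$ of rate $\beta$, independent of $X$, and define
\[
M:=\sup_{t\le\ee}X_t,\qquad U(h):=\Q(M\le h),\qquad \kappa:=\E\big[e^{X_\ee-M}\big].
\]
By the Wiener--Hopf factorization, $M$ and $X_\ee-M$ are independent (Bertoin, 1996, Chapter VI). Hence
\begin{equation}\label{WH}
\E[e^M]=\frac{\beta}{\kappa(\beta-\delta)}<\infty .
\end{equation}
Finally, set
\[
a:=\frac{\beta-\delta-\lambda\alpha_s}{\lambda\bar\alpha},\qquad
\bar y:=\inf\{u\ge0:1-F_D(u)\le a\},
\]
\[
b(u):=\ln\frac{c'(u)}{\lambda\bar\alpha\kappa\,(1-F_D(u)-a)},\qquad y\le u<\bar y .
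\]
We shall see that $b(u)$ is the log-price at which the $u$-th unit is bought when there is no fixed cost.

\begin{assumption}\label{A2}
We have $0<a<1-F_D(y)$ and $c'(y)>0$. The function $b$ is continuously differentiable with $b'>0$. With $z_0:=b(y)$ and $\ell:=b^{-1}:[z_0,\infty)\to[y,\bar y)$, the function
\[
w(z):=\beta^{-1}c'(\ell(z))\,\ell'(z)
\]
has a Lipschitz logarithm, with constant $L\ge1$.
\end{assumption}

Both assumptions are in force from now on. The condition $a>0$, also made by CFS, says that buying only for salvage is unprofitable. If $a\ge1-F_D(y)$, no purchase is ever profitable (see \eqref{units} below). Since $\int_{z_0}^\infty w=(c(\bar y)-c(y))/\beta<\infty$ and $\ln w$ is Lipschitz, $w$ is bounded. We extend $w$ and $\ell'$ to the left of $z_0$ by their values at $z_0$.

\begin{remark}
The smoothness required in Assumption \ref{A2} holds if, on $[y,\bar y]$, $c''$ is Lipschitz and $D$ has a positive Lipschitz density $f_D$. Indeed, put $\bar F:=1-F_D-a$ and $n:=f_D+\bar Fc''/c'$. Then $n$ is Lipschitz and bounded away from zero, $b'=n/\bar F$, and $w\circ b=c'\bar F/(\beta n)$. Thus $(\ln w\circ b)'=O(1/\bar F)=O(b')$ almost everywhere.
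\end{remark}

\section{An Equivalent Problem for Single Units}\label{sec3}

For a stopping time $\tau$, let $M^\tau:=\sup_{\tau\le t\le\ee}X_t$ on $\{\tau<\ee\}$ and $M^\tau:=-\infty$ otherwise. Clearly $M^\tau\le M$. For a Borel function $g$ bounded below, the strong Markov property and the lack of memory of $\ee$ give
\begin{equation}\label{Markov}
\E\big[g(M^\tau);\tau<\ee\,\big|\,\F_\tau\big]=e^{-\beta\tau}\,\E[g(x+M)]\big|_{x=X_\tau}.
\end{equation}
For $u\in\R$ let $T_u:=\inf\{t\ge0:X_t>u\}$. Then $X_{T_u}\ge u$ when $T_u$ is finite, and a.s.
\begin{equation}\label{passage}
\{T_u<\ee\}=\{M>u\},\qquad M^{T_u}=M\ \text{ on this event.}
\end{equation}

\begin{lemma}\label{lemU}
For $u\in\R$ and $h\ge0$,
\begin{equation}\label{sub}
U(u+h)-U(u)\le U(h).
\end{equation}
For $0<h\le1$ we have $U(h)>0$ and $h/U(h)\le4+8\E[M]$. Moreover, the limit $d:=\lim_{h\downarrow0}h/U(h)\in[0,\infty)$ exists.
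\end{lemma}
\begin{proof}
By \eqref{Markov} and \eqref{passage}, the left side of \eqref{sub} equals $\E[e^{-\beta T_u}U(u+h-X_{T_u})]$, which is at most $U(h)$. Iterating gives $U(t)\le\lceil t/h\rceil U(h)$, and so $U(h)/h\ge U(t)/(t+h)$ for all $t,h>0$. For $t=1+2\E[M]$ we have $U(t)\ge1/2$, which yields the stated bound. Letting $h\downarrow0$ for arbitrary $t$ shows that $U(h)/h\to\sup_{t>0}U(t)/t$.
\end{proof}

The numbers $U(0)$ and $d$ describe path properties. By \eqref{passage} and Blumenthal's zero-one law, $U(0)>0$ if and only if $T_0>0$ a.s. The process $X$ \textsl{creeps upwards} if $\Q(T_u<\infty,X_{T_u}=u)>0$ for some $u>0$. This happens exactly when the ascending ladder height process has positive drift (Kyprianou, 2014, Chapter 7). By the Wiener--Hopf factorization, an equivalent condition is that $\theta\,\E[e^{-\theta M}]$ stays bounded as $\theta\to\infty$. Now
\begin{equation}\label{dlap}
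\theta\,\E[e^{-\theta M}]=\int_0^\infty e^{-v}\,\theta U(v/\theta)\,dv\longrightarrow 1/d,
\end{equation}
by dominated convergence if $d>0$ and by Fatou's lemma if $d=0$. Hence $X$ creeps upwards if and only if $d>0$.

We next rewrite the return. The function $H(u):=\E[G(u,D)]$ has derivative $\alpha_s+\bar\alpha(1-F_D(u))$. Integrate out $\Theta$ and $D$, write $H(Y(t))$ and $c(Y(t))$ as sums of their increments, and use $\E[\int_\tau^\infty e^{-\beta t}P_t\,dt\,|\,\F_\tau]=e^{-\beta\tau}P_\tau/(\beta-\delta)$. This gives
\begin{multline}\label{units}
\J_K(\nu)=J_\emptyset-KN(\nu)\\
+\E\sum_ie^{-\beta\tau_i}\int_{Y_{i-1}}^{Y_i}\Big[\frac{\lambda\bar\alpha}{\beta-\delta}\big(1-F_D(u)-a\big)P_{\tau_i}-\frac{c'(u)}\beta\Big]du,
\end{multline}
where $J_\emptyset:=\lambda H(y)/(\beta-\delta)-c(y)/\beta$ is the return from never ordering. The integrand is negative for $u\ge\bar y$. We therefore lose nothing by requiring $Y_i\le\bar y$, and we do so.

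Label the unit $u$ by $z=b(u)$, and put $Z_i:=b(Y_i)$ with $b(\bar y):=\infty$. The unit $z>z_0$ is bought at the stopping time $\tau(z)$, equal to $\tau_i$ if $Z_{i-1}<z\le Z_i$ and to $\infty$ if there is no such $i$. Write $f(u):=e^u-1$.

\begin{proposition}\label{regret}
We have $V_0=J_\emptyset+\int_{z_0}^\infty\E[f(M-z)^+]w(z)\,dz<\infty$. For every admissible $\nu$,
\begin{equation}\label{regreteq}
V_0-\J_K(\nu)=KN(\nu)+\int_{z_0}^\infty R(z)w(z)\,dz,
\end{equation}
where $R(z):=\E[f(M-z)^+]-\E[f(M^{\tau(z)}-z);\tau(z)<\ee]\ge0$.
\end{proposition}
\begin{proof}
By \eqref{WH}, at the log-price $x$ the integrand in \eqref{units} is $\beta^{-1}c'(u)\E[f(x+M-b(u))]$. Substituting $z=b(u)$ and using Fubini's theorem and \eqref{Markov}, we obtain
\[
\J_K(\nu)=J_\emptyset-KN(\nu)+\int_{z_0}^\infty\E[f(M^{\tau(z)}-z);\tau(z)<\ee]\,w(z)\,dz .
\]
Without the term $KN(\nu)$, the same computation applies to any nondecreasing adapted inventory, with $\tau(z)$ the time at which it reaches $\ell(z)$. Since $M^{\tau(z)}\le M$, the expectation is at most $\E[f(M-z)^+]$. By \eqref{passage}, equality holds for $\tau(z)=T_z$. This is the base inventory policy of CFS, which holds $\ell(z_0\vee\sup_{u<t}X_u)$ at time $t$. Finiteness follows from \eqref{WH} and the integrability of $w$.
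\end{proof}

\section{A Nearly Optimal Procurement Policy}\label{sec4}

In this section $C$ denotes an absolute constant that may change from line to line. For $s>0$ and $h\in\R$ define
\begin{equation}\label{Psi}
\Psi_s(h):=\E\Big[s(h-M)^+-\tfrac12\big((h-M)^+\big)^2\Big]=\int_0^{h^+}(s-h+v)U(v)\,dv,
\end{equation}
and let $\Phi(s):=\sup_h\Psi_s(h)$. Notice that $\Psi_s(h)=\int_{-\infty}^h\psi_s(u)\,du$, where
\[
\psi_s(u):=\E[s-u+M;M\le u].
\]

\begin{lemma}\label{lemPhi}
The function $\Psi_s$ has a smallest maximizer $h(s)$. It is nondecreasing in $s$ and lies in $[s,3s]$. The function $\Phi$ is an increasing bijection of $(0,\infty)$, and
\begin{gather}
\tfrac38s^2U(s)\le\Phi(s)\le s^2U(s),\label{Phibounds}\\
|\ln\Phi^{-1}(k)-\ln\Phi^{-1}(k')|\le|\ln k-\ln k'|.\label{Philip}
\end{gather}
\end{lemma}
\begin{proof}
We have $\psi_s=0$ on $(-\infty,0)$ and $\psi_s>0$ on $(0,s)$. Let $u\ge3s$. The integrand defining $\psi_s(u)$ is at most $s$. It is positive only on $\{u-s<M\le u\}$, which has probability at most $U(s)$ by \eqref{sub}. It is at most $-s$ on $\{M\le s\}$. Hence $\psi_s(u)\le0$, so $h(s)$ exists and lies in $[s,3s]$. It is monotone because $\Psi_{s'}-\Psi_s$ is nondecreasing for $s'>s$.

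The random variable in \eqref{Psi} is at most $s^2/2$, and is positive only if $h-2s<M<h$. With \eqref{sub} this gives the upper bound in \eqref{Phibounds}. For $h=3s/2$ the variable is nonnegative, and is at least $3s^2/8$ on $\{M\le s\}$. This gives the lower bound. Finally, $\Phi$ is a supremum of affine functions and $\Phi(0+)=0$. So $\Phi$ is continuous and $\Phi(s)/s$ is positive and nondecreasing, which implies the remaining claims.
\end{proof}

Define the \textsl{lag} $\sigma$, the trigger $B$ and the target $S$ by
\begin{gather*}
\sigma(z):=\min\Big\{\Phi^{-1}\Big(\frac K{w(z)}\Big),\frac1{12L}\Big\},\\
B(z):=z+\sigma(z),\qquad S(x):=x-\sigma(x)+h(\sigma(x)).
\end{gather*}
Their dependence on $K$ is left implicit. At any given $z$, the cap $1/(12L)$ is inactive once $K$ is small. By \eqref{Philip}, $\ln\sigma$ is $L$-Lipschitz. Hence $\sigma$ is $\frac1{12}$-Lipschitz and $B$ is strictly increasing. Also $x\le S(x)\le x+2\sigma(x)$. Since $w\Phi(\sigma)=K$ unless the cap is active,
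\begin{equation}\label{capped}
K(1-12L\sigma)\le w\,\Phi(\sigma)\le K,\qquad w\,\sigma^2U(\sigma)\le\tfrac83K .
\end{equation}
We shall often use that, for $t\ge1$,
\begin{equation}\label{near}
0\le m-z\le t\sigma(z)\quad\Longrightarrow\quad \frac{\sigma(z)}{\sigma(m)},\ \frac{w(z)}{w(m)}\in[e^{-t},e^t].
\end{equation}

\begin{definition}\label{policy}
Starting from $\tau_0=0$ and $Z_0=z_0$, the policy $\nu^K$ is given by
\[
\tau_i:=\inf\{t\ge\tau_{i-1}:X_t>B(Z_{i-1})\},\qquad Z_i:=S(X_{\tau_i}),\qquad Y_i:=\ell(Z_i).
\]
We call $Q_K(x):=\ell'(x)\,h(\sigma(x))$ the economic order quantity at log-price $x$.
\end{definition}

This is a price-dependent $(s,S)$ rule. The firm orders when its inventory falls below $\ell(B^{-1}(X_t))$, and it orders up to $\ell(S(X_t))$. The base inventory $\ell(X_t)$ lies between these two levels. Set
\[
\eta(z):=\E[f(M-z);z<M\le B(z)],\quad
\Lambda_K:=\int_{z_0}^\infty\eta w\,dz,\quad
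d_K:=\E\Big[\frac{\sigma(M)}{U(\sigma(M))}\Big].
\]
Thus $\Lambda_K$ is what a firm without fixed costs would lose by buying each unit $z$ at $T_{B(z)}$ instead of $T_z$. By Lemma \ref{lemU},
\begin{equation}\label{dK}
d_K\le4+8\E[M],\qquad \lim_{K\downarrow0}d_K=d .
\end{equation}

\begin{lemma}\label{count}
The policy $\nu^K$ is admissible, and $\E\sum_ie^{-\beta\tau_i}\sigma(X_{\tau_i})\le Cd_K$.
\end{lemma}
\begin{proof}
We have $Z_i\ge X_{\tau_i}\ge B(Z_{i-1})>Z_{i-1}$, and $X_t\le B(Z_{i-1})$ for $t<\tau_i$. Hence $M^{\tau_i}=M$ on $\{\tau_i<\ee\}$. Let $E_i:=\{\tau_i<\ee,\ M\le B(X_{\tau_i})\}$. These events are disjoint, because $\tau_{i+1}<\ee$ forces $M>B(Z_i)\ge B(X_{\tau_i})$. By \eqref{Markov},
\[
\Q(E_i\,|\,\F_{\tau_i})=e^{-\beta\tau_i}U(\sigma(X_{\tau_i})).
\]
On $E_i$ the lags $\sigma(X_{\tau_i})$ and $\sigma(M)$ are comparable by \eqref{near}, and so are their images under $U$ by \eqref{sub}. For $j=0,1$ we get
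\[
\E\sum_ie^{-\beta\tau_i}\sigma(X_{\tau_i})^j
=\E\sum_i\one_{E_i}\frac{\sigma(X_{\tau_i})^j}{U(\sigma(X_{\tau_i}))}
\le C\,\E\Big[\frac{\sigma(M)^j}{U(\sigma(M))}\Big].
\]
The case $j=1$ is the stated bound. By Lemma \ref{lemU} and \eqref{Philip}, $1/U(\sigma)$ is at most a multiple of $1+w$. The case $j=0$ therefore gives $N(\nu^K)<\infty$, and in particular $\tau_i\to\infty$. The other terms in \eqref{adm} add up to at most $\bar y\,\E[e^M]+c(\bar y)$.
\end{proof}

We now split the fixed cost. A unit $z$ bought at log-price $x$ is assigned the share
\[
\phi_z(x):=\E[f(x+M-z);\,x+M\le B(z)]\in[-1,1].
\]
Up to the factor $w(z)$, this is the gain from buying the unit at once rather than when the log-price exceeds $B(z)$. Put also $F_z(m):=f(m-z)\one_{\{m>B(z)\}}$, a nonnegative nondecreasing function of $m\in[-\infty,\infty)$.

\begin{lemma}\label{share}
Let $\nu$ be admissible and set $\Delta(z):=\E[F_z(M)-F_z(M^{\tau(z)})]\ge0$. For every Borel function $v$ with $0\le v\le w$,
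\begin{multline}\label{shareeq}
V_0-\J_K(\nu)\ge\int_{z_0}^\infty(\eta+\Delta)v\,dz\\
+\E\sum_ie^{-\beta\tau_i}\Big(K-\int_{Z_{i-1}}^{Z_i}\phi_z(X_{\tau_i})v(z)\,dz\Big),
\end{multline}
with equality if $v=w$. For $\nu=\nu^K$ we have $\Delta\equiv0$.
\end{lemma}
\begin{proof}
Split each expectation in $R(z)$ according to whether the maximum in it exceeds $B(z)$. By \eqref{Markov},
\[
R(z)=\eta(z)+\Delta(z)-\E\big[e^{-\beta\tau(z)}\phi_z(X_{\tau(z)})\big].
\]
Since $R\ge0$, replacing $w$ by $v$ can only lower the right side of \eqref{regreteq}. Fubini's theorem then gives \eqref{shareeq}.

Under $\nu^K$, induction on $i$ shows that $\tau_i\le T_{B(z)}$ as long as $Z_{i-1}<z$. As $\tau_i\to\infty$, it follows that $\tau(z)\le T_{B(z)}$. By \eqref{passage}, $M^{\tau(z)}=M$ on $\{M>B(z)\}$. Off this event both terms in $\Delta(z)$ vanish.
\end{proof}

The next lemma compares the shares with those obtained by freezing $w$ and $\sigma$ at the current log-price.

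\begin{lemma}\label{local}
Fix $x\in\R$, and let $s:=\sigma(x)$ and $I_x:=[x-2s,x+6s]$.
\begin{description}
\item[(i)] If $z\le x-2s$, then $\phi_z(x)=0$.
\item[(ii)] If $z\ge x+6s$, then $\phi_z(x)\le-\sigma(z)U(\sigma(z))$.
\item[(iii)] On $I_x$ we have $|\phi_z(x)|w(z)\le CK/s$. For $z_1\le z_2$ in $I_x$,
\[
\Big|\int_{z_1}^{z_2}\phi_z(x)w(z)\,dz-w(x)\big[\Psi_s(z_2-x+s)-\Psi_s(z_1-x+s)\big]\Big|\le CLsK .
\]
\end{description}
\end{lemma}
\begin{proof}
(i) Here $B(z)\le z+s+(x-z)/12<x$, while $M\ge0$.

(ii) Write $s':=\sigma(z)$. Then $s'\le s+(z-x)/12\le(z-x)/4$. The integrand defining $\phi_z(x)$ is at most $f(s')$. It is positive only on $\{z<x+M\le z+s'\}$, which has probability at most $U(s')$. It is at most $f(-3s')$ on $\{M\le s'\}$. Since $s'\le1/12$, we have $f(s')+f(-3s')\le-2s'+6s'^2\le-s'$.

(iii) On $I_x$ we have $L|z-x|\le1/2$. Therefore
\begin{equation}\label{freeze}
|w(z)-w(x)|\le CLs\,w(x),\qquad|\sigma(z)-s|\le\min\{s/2,\,CLs^2\}.
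\end{equation}
The quantities $\phi_z(x)w(z)$ and $\psi_s(z-x+s)w(x)$ are the expectations of
\[
f(x+M-z)w(z)\one_{\{x+M-z\le\sigma(z)\}}\quad\text{and}\quad(x+M-z)w(x)\one_{\{x+M-z\le s\}}.
\]
Both variables vanish unless $M\le8s$. In that case $|x+M-z|\le10s<1$, so the factors in front of the indicators are bounded by $Csw(x)$ and differ by at most $CLs^2w(x)$. For given $M$, the indicators differ only on a set of $z$ of length at most $CLs^2$. Consequently $|\phi_z(x)|w(z)\le Csw(x)U(8s)$ and
\[
\int_{I_x}\big|\phi_z(x)w(z)-\psi_s(z-x+s)w(x)\big|\,dz\le CLs^3w(x)U(8s).
\]
Conclude with $U(8s)\le8U(s)$ and \eqref{capped}.
\end{proof}

After a slight reduction of the weight, the shares in any order sum to at most the fixed cost.

\begin{lemma}\label{feasible}
There is an absolute constant $A$ such that $\hat w:=(1-AL\sigma)^+w$ satisfies
\[
\int_{z_1}^{z_2}\phi_z(x)\hat w(z)\,dz\le K\qquad\text{for all }x\in\R\text{ and }-\infty\le z_1\le z_2\le\infty .
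\]
\end{lemma}
\begin{proof}
Suppose first that $z_1=-\infty$. By Lemma \ref{local}(i) and (ii), it suffices to consider $z_2\in I_x$. Let $s=\sigma(x)$ and $\theta:=\min\{1,AL\sigma\}$, so that $\hat w=(1-\theta)w$. If $ALs\ge2$, then $\hat w=0$ on $I_x$ by \eqref{freeze}, and the integral vanishes. If $ALs<2$, then $\theta(x)\ge ALs/2$, and on $I_x$
\[
|\theta(z)-\theta(x)|\le AL\cdot CLs^2\le2CLs .
\]
Lemma \ref{local}(iii) and $w(x)\Psi_s\le K$ now give
\[
\int_{-\infty}^{z_2}\phi_z(x)\hat w(z)\,dz\le(1-\theta(x))K+C'LsK,
\]
where the absolute constant $C'$ does not depend on $A$. Take $A:=2C'$.

The case $z_1\le x$ follows, because $\phi_z(x)\ge0$ for $z\le x$.

For $x<z_1<\infty$ we postpone the order, in the spirit of Veinott (1966). Let $T:=T_{z_1-x}$. If $z\ge z_1$, then $f(x+M-z)\le0$ on $\{M\le z_1-x\}$. So \eqref{Markov} and \eqref{passage} yield
\[
\phi_z(x)\le\E\big[e^{-\beta T}\phi_z(x+X_T)\big].
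\]
Integrate against $\hat w$ over $[z_1,z_2]$, and apply the previous case at the point $x+X_T\ge z_1$.
\end{proof}

\begin{theorem}\label{main}
There is an absolute constant $C$ such that, under Assumptions \ref{A1} and \ref{A2} and for every $K>0$,
\begin{equation}\label{sandwich}
\Lambda_K-CLKd_K\le V_0-V_K\le V_0-\J_K(\nu^K)\le\Lambda_K+CLKd_K .
\end{equation}
In particular,
\[
0\le V_K-\J_K(\nu^K)\le 8CL\,(1+2\E[M])\,K .
\]
If $X$ does not creep upwards, then $V_K-\J_K(\nu^K)=o(K)$ as $K\downarrow0$.
\end{theorem}
\begin{proof}
Apply \eqref{shareeq} with $v=\hat w$ to an arbitrary admissible policy. By Lemma \ref{feasible} every term of the sum is nonnegative, so $V_0-V_K\ge\int_{z_0}^\infty\eta\hat w\,dz$. By Fubini's theorem, \eqref{near} and \eqref{capped},
\begin{equation}\label{damp}
0\le\Lambda_K-\int_{z_0}^\infty\eta\hat w\,dz\le AL\int_{z_0}^\infty\eta\sigma w\,dz\le CL\,\E[w(M)\sigma(M)^3]\le CLKd_K .
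\end{equation}
This proves the first inequality in \eqref{sandwich}. The second holds because $\nu^K$ is admissible.

For the third, use the equality in \eqref{shareeq} with $\nu=\nu^K$ and $v=w$. At the $i$-th order put $x=X_{\tau_i}$ and $s=\sigma(x)$. If $z<Z_{i-1}$, then $B(z)<x$ and $\phi_z(x)=0$. Since $S(x)-x+s=h(s)$, Lemma \ref{local} and \eqref{capped} give
\begin{align*}
\int_{Z_{i-1}}^{Z_i}\phi_z(x)w(z)\,dz&=\int_{x-2s}^{S(x)}\phi_z(x)w(z)\,dz\\
&\ge w(x)\Phi(s)-CLsK\ \ge\ K-CLsK .
\end{align*}
Hence $V_0-\J_K(\nu^K)\le\Lambda_K+CLK\,\E\sum_ie^{-\beta\tau_i}\sigma(X_{\tau_i})$, and Lemma \ref{count} completes the proof of \eqref{sandwich}. The remaining claims follow from \eqref{dK}.
\end{proof}

\section{Characterization of the Loss and of Asymptotically Optimal Policies}\label{sec5}

We now let $K\downarrow0$ and write $s_K:=\Phi^{-1}(K)$. The symbol $\sim$ means that a ratio tends to one, and $\asymp$ that it stays between two positive constants, which may depend on the model. We say that $U$ has \textsl{index} $\rho$ if $U(vs)/U(s)\to v^\rho$ as $s\downarrow0$, for every $v>0$. By \eqref{sub}, an index must lie in $[0,1]$. It is the Hausdorff dimension of the set of record prices (apply Bertoin, 1996, Chapter III, to the ladder height process).

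\begin{theorem}\label{loss}
Under Assumptions \ref{A1} and \ref{A2}, as $K\downarrow0$,
\begin{equation}\label{general}
V_0-V_K\sim\Lambda_K\sim\frac12\,\E\Big[w(M)\,\Phi^{-1}\Big(\frac K{w(M)}\Big)^2;\,M>z_0\Big]\asymp s_K^2,
\end{equation}
and $V_K-\J_K(\nu^K)=o(V_0-V_K)$. Moreover:
\begin{description}
\item[(i)] If $U$ has index $\rho$, then $h(s)\sim(1+\rho)s$ and $\Phi(s)\sim\Phi_\rho\, s^2U(s)$ as $s\downarrow0$, where $\Phi_\rho:=(1+\rho)^\rho/(2+\rho)$. In this case
\begin{equation}\label{rv}
V_0-V_K\sim\tfrac12\,s_K^2\;\E\big[w(M)^{\rho/(2+\rho)};M>z_0\big],
\end{equation}
and this function of $K$ varies regularly with index $2/(2+\rho)$.
\item[(ii)] With no further assumption,
\[
K^{-2/3}(V_0-V_K)\longrightarrow\tfrac12\,(3d/2)^{2/3}\;\E\big[w(M)^{1/3};M>z_0\big].
\]
The limit is positive if and only if $X$ creeps upwards.
\item[(iii)] With no further assumption,
\[
K^{-1}(V_0-V_K)\longrightarrow\Q(M>z_0)/\Q(M=0)\in(0,\infty].
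\]
The limit is finite if and only if $T_0>0$ a.s.
\end{description}
\end{theorem}
\begin{proof}
Let $\tilde\sigma:=\Phi^{-1}(K/w)$ be the lag without the cap. Where $w\ge1$ we have $\tilde\sigma\le s_K$. Where $w<1$ we have $\tilde\sigma\ge s_K$, and \eqref{Phibounds} gives $w\tilde\sigma^2\le\frac83K/U(s_K)\le\frac83s_K^2$. Together with \eqref{Philip}, this shows
\begin{equation}\label{dom}
\frac{w}{(1+w)^2}\le\frac{w\tilde\sigma^2}{s_K^2}\le3+w .
\end{equation}
Since $X$ is not nonincreasing, $M$ is unbounded and $\Q(M>z_0)>0$. Hence the expectation in \eqref{general} is $\asymp s_K^2$.

Next, $\Lambda_K=\E[g_K(M)]$ with
\[
g_K(m):=\int_{z_0}^\infty f(m-z)w(z)\one_{\{0<m-z\le\sigma(z)\}}\,dz .
\]
We have $g_K(m)=0$ for $m\le z_0$, and $g_K\le Cw\tilde\sigma^2$ by \eqref{near}. For fixed $m>z_0$, eventually $\sigma(m)=\tilde\sigma(m)\to0$. As $\ln w$ and $\ln\sigma$ are $L$-Lipschitz, $g_K(m)\sim\frac12w(m)\tilde\sigma(m)^2$. After dividing by $s_K^2$, dominated convergence based on \eqref{dom} gives the second equivalence in \eqref{general}.

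By \eqref{Phibounds} and \eqref{dK}, $Kd_K/s_K^2\le U(s_K)d_K\to U(0)d$. This limit is zero, since $U(0)>0$ forces $d=0$. Thus
\begin{equation}\label{small}
Kd_K=o(\Lambda_K).
\end{equation}
Theorem \ref{main} now gives the first equivalence and the claim about $\nu^K$.

(i) By \eqref{Psi} and dominated convergence, locally uniformly in $u\in\R$,
\begin{equation}\label{Psirho}
\frac{\Psi_s(us)}{s^2U(s)}\longrightarrow\Psi^\rho(u):=\frac{(u^+)^{1+\rho}}{1+\rho}-\frac{(u^+)^{2+\rho}}{(1+\rho)(2+\rho)}\qquad(s\downarrow0).
\end{equation}
The limit increases strictly on $[0,1+\rho]$, up to the value $\Phi_\rho$, and then decreases strictly. Since $h(s)/s\in[1,3]$, the statements on $h$ and $\Phi$ follow. The inverse of an increasing regularly varying function of index $2+\rho$ has index $1/(2+\rho)$ (Bingham, Goldie, \& Teugels, 1987, Section 1.5). So $\tilde\sigma/s_K\to w^{-1/(2+\rho)}$, and \eqref{rv} follows from \eqref{general} and \eqref{dom}.

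(ii) If $d>0$, apply (i) with $U(s)\sim s/d$, which gives $s_K^3\sim3dK/2$. If $d=0$, then $s_K^3/K\le\frac83s_K/U(s_K)\to0$.

(iii) If $U(0)>0$, apply (i) with $\rho=0$, which gives $s_K^2\sim2K/U(0)$. Otherwise $s_K^2/K\ge1/U(s_K)\to\infty$.
\end{proof}

The nonnegative terms dropped from \eqref{shareeq} must be small for any good policy, and this determines how such a policy orders. Call a family of admissible policies $\tilde\nu^K$ \textsl{asymptotically optimal} if
\[
V_K-\J_K(\tilde\nu^K)=o(V_0-V_K).
\]
This covers $\nu^K$ and any family of exactly optimal policies. Put $N_K:=N(\tilde\nu^K)$. We sample an order by means of the probability measure
\[
\mathbb P_K(d\omega,\{i\}):=N_K^{-1}e^{-\beta\tau_i(\omega)}\,\Q(d\omega)
\]
on $\Omega\times\mathbb N$, whose expectation we denote by $\langle\cdot\rangle$. The shortfall before the order and the surplus after it, measured in lags, are
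\[
p:=\frac{X_{\tau_i}-Z_{i-1}}{\sigma(X_{\tau_i})},\qquad q:=\frac{Z_i-X_{\tau_i}}{\sigma(X_{\tau_i})}.
\]
For $0<\rho<1$ let $\mathcal B_\rho$ have the generalized arcsine law $\mathrm{Beta}(\rho,1-\rho)$, and let $\mathcal B_1:=1$.

\begin{theorem}\label{rigid}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $U$ have index $\rho\in(0,1]$. Every asymptotically optimal family satisfies
\begin{equation}\label{number}
KN_K\sim\frac2{2+\rho}\,(V_0-V_K).
\end{equation}
Moreover, in distribution under $\mathbb P_K$,
\[
q\longrightarrow\rho,\qquad p\longrightarrow\frac{1+\rho}{\mathcal B_\rho}-\rho,\qquad
\frac{Y_i-Y_{i-1}}{Q_K(X_{\tau_i})}\longrightarrow\frac1{\mathcal B_\rho}.
\]
\end{theorem}
\begin{proof}
For the sampled order we write $x=X_{\tau_i}$ and $s=\sigma(x)$.

\emph{Step 1: the number of orders.} For $t>0$ we have $V_{tK}\ge\J_K(\tilde\nu^K)-(t-1)KN_K$. By Theorem \ref{loss}(i),
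\[
(t-1)KN_K\ge\big(t^{2/(2+\rho)}-1+o(1)\big)(V_0-V_K).
\]
Divide by $t-1$, and let $t\to1$ from either side. This proves \eqref{number}. Since $\rho>0$, it follows that $N_K\to\infty$. In particular $\mathbb P_K$ is well defined for small $K$.

\emph{Step 2: the order-up-to level.} Let $\Gamma:=K^{-1}\int_{Z_{i-1}}^{Z_i}\phi_z(x)\hat w(z)\,dz$. Then $\Gamma\le1$ by Lemma \ref{feasible}. Take $v=\hat w$ in \eqref{shareeq}. Its left side is $\sim\Lambda_K$, and so is $\int\eta\hat w$, by \eqref{damp} and \eqref{small}. Since $KN_K\asymp\Lambda_K$, we obtain
\begin{equation}\label{slack}
\int_{z_0}^\infty\Delta\,\hat w\,dz=o(\Lambda_K),\qquad\langle1-\Gamma\rangle\to0 .
\end{equation}
If $\Gamma\ge1/2$, Lemma \ref{local} shows that $(Z_{i-1},Z_i]\cap I_x$ has length at least $s/C$. For different $i$ these sets are disjoint, and for $\tau_i<\ee$ they lie in $[z_0,M+1]$. Hence
\[
N_K\,\big\langle s\,\one_{\{\Gamma\ge1/2\}}\big\rangle\le C\,\E[(M+1-z_0)^+].
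\]
As $N_K\to\infty$, we conclude that $s\to0$ in $\mathbb P_K$-probability.

When $s<1/(12L)$ we have $w(x)\Phi(s)=K$. Let $u_1\le u_2$ be the points of $[-1,7]$ nearest to $1-p$ and $1+q$. By Lemma \ref{local} and \eqref{Psirho},
\[
\Gamma\le\frac{\Psi^\rho(u_2)-\Psi^\rho(u_1)}{\Phi_\rho}+o(1),
\]
where the error is uniform as $s\downarrow0$. The fraction is continuous and at most one. It equals one only if $u_1\le0$ and $u_2=1+\rho$. By compactness and \eqref{slack},
\begin{equation}\label{pq}
q\to\rho\quad\text{and}\quad(1-p)^+\to0\qquad\text{in }\mathbb P_K\text{-probability.}
\end{equation}

\emph{Step 3: an equation for the law of $p$.} For $t\ge1$ let
\[
\epsilon_z(t):=\Q\big(M^{\tau(z)}\le z+t\sigma(z)<M\big),\qquad
\mathcal E_K(t):=\frac1{\Lambda_K}\int_{z_0}^\infty\epsilon_z(t)\,\sigma\hat w\,dz .
\]
The function $F_z$ jumps by $f(\sigma(z))\ge\sigma(z)$ at $B(z)$, and has slope at least one afterwards. Thus
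\[
\Delta(z)\ge\sigma(z)\Big(\epsilon_z(1)+\int_1^\infty\epsilon_z(t)\,dt\Big).
\]
By \eqref{slack}, $\mathcal E_K(1)\to0$ and $\mathcal E_K\to0$ in $L^1(1,\infty)$. From any sequence $K\downarrow0$, extract a subsequence along which $\mathcal E_K\to0$ almost everywhere and the law of $p$ converges on $[-\infty,\infty]$. By \eqref{pq} the limit law $\mu$ is carried by $[1,\infty]$. Fix $t>1$ with $\mathcal E_K(t)\to0$.

Put $k_z(x):=U(z-x+t\sigma(z))-U(z-x+\sigma(z))$. By \eqref{Markov},
\begin{align*}
\E\big[e^{-\beta\tau(z)}k_z(X_{\tau(z)})\big]&=\Q\big(\sigma(z)<M^{\tau(z)}-z\le t\sigma(z)\big)\\
&=\Q\big(\sigma(z)<M-z\le t\sigma(z)\big)+\epsilon_z(t)-\epsilon_z(1).
\end{align*}
Multiply by $\sigma\hat w$ and integrate over $z>z_0$. By \eqref{near} and the dominated convergence argument used for \eqref{general}, the first term of the last line contributes
\[
(t-1+o(1))\,\E[w(M)\tilde\sigma(M)^2;M>z_0]\sim2(t-1)\Lambda_K .
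\]
Dividing by $KN_K$ and using \eqref{number}, we find
\begin{equation}\label{Xi}
\langle\Xi\rangle\to(2+\rho)(t-1),\qquad\text{where }\ \Xi:=\frac1K\int_{Z_{i-1}}^{Z_i}k_z(x)\,\sigma(z)\hat w(z)\,dz .
\end{equation}

We compute this limit in a second way. Write $\Xi=\Xi'+\Xi''$, the contributions of $z\le x+6s$ and of $z>x+6s$. By \eqref{sub}, $0\le k_z(x)\le tU(\sigma(z))$. Lemma \ref{local}(ii) therefore gives
\[
0\le\Xi''\le-\frac tK\int_{(Z_{i-1},Z_i]\cap(x+6s,\infty)}\phi_z(x)\hat w(z)\,dz\le t(1-\Gamma).
\]
The last inequality is Lemma \ref{feasible}, applied to the rest of $(Z_{i-1},Z_i]$. So $\langle\Xi''\rangle\to0$.

By \eqref{near}, $k_z(x)$ vanishes for $z<x-te^ts$, and $\sigma(z)\ge e^{-t}s$ wherever the integrand of $\Xi'$ is nonzero. By \eqref{capped}, $\Xi'$ is then bounded by a constant depending only on $t$. Substitute $z=x+us$. As $s\downarrow0$ we have $w(x)s^2U(s)/K\to1/\Phi_\rho$, and $U(vs)/U(s)\to(v^+)^\rho$ locally uniformly in $v\in\R$. With \eqref{pq}, this shows that $\Xi'$ differs from
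\begin{multline*}
\frac1{\Phi_\rho}\int_{-(p\vee1)}^{\rho}\big[((u+t)^+)^\rho-((u+1)^+)^\rho\big]du\\
=\frac{(t+\rho)^{1+\rho}-(1+\rho)^{1+\rho}-\big((t-p\vee1)^+\big)^{1+\rho}}{(1+\rho)\Phi_\rho}
\end{multline*}
by a bounded quantity that tends to zero in probability. Take expectations and compare with \eqref{Xi}. The result is
\[
\int\big((t-p)^+\big)^{1+\rho}\mu(dp)=(t+\rho)^{1+\rho}-(1+\rho)^{1+\rho}\,t .
\]
This holds for almost every $t>1$, and hence for all $t\ge1$ by continuity.

\emph{Step 4: solving the equation.} Differentiate in $t$. Let $W$ be distributed as $(p+\rho)/(1+\rho)$ under $\mu$, and put $u=(t+\rho)/(1+\rho)$. We obtain
\begin{equation}\label{Abel}
\E\big[((u-W)^+)^\rho\big]=u^\rho-1,\qquad u\ge1 .
\end{equation}
The left side is a convolution and vanishes for $u\le1$. Taking Laplace transforms shows that \eqref{Abel} determines the law of $W$ on $[1,\infty)$. For $\rho=1$ it is solved by $W=1$. For $\rho<1$, the variable $1/\mathcal B_\rho$ has density $\pi^{-1}\sin(\pi\rho)\,v^{-1}(v-1)^{-\rho}$ on $(1,\infty)$. It solves \eqref{Abel}, because
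\[
\int_1^u(u-v)^{\rho-1}(v-1)^{-\rho}\,\frac{dv}v=\frac{\pi u^{\rho-1}}{\sin\pi\rho};
\]
the substitution $v\mapsto u(v-1)/(v(u-1))$ turns this into a beta integral. In both cases no mass is left at infinity. All subsequential limits agree, so $p$ converges as claimed.

Finally, $b$ is the sum of $\ln c'$ and a nondecreasing function. So $\ln c'(\ell(\cdot))$ is $1$-Lipschitz, and $\ln\ell'$ is Lipschitz. Since $Z_{i-1}-x$ and $Z_i-x$ tend to zero in probability,
\[
\frac{Y_i-Y_{i-1}}{Q_K(x)}=(1+o(1))\frac{(p+q)s}{h(s)}=(1+o(1))\frac{p+\rho}{1+\rho}
\]
in probability. This gives the last limit.
\end{proof}

Thus fixed charges make up the fraction $2/(2+\rho)$ of the loss, and mistimed purchases the rest. In the limit, the firm tolerates a shortfall of one lag and orders up to a surplus of $\rho$ lags. The band is symmetric about the base inventory only if $\rho=1$. For $\rho<1$ the price typically jumps over the trigger, and the order sizes inherit the heavy-tailed overshoot law of Dynkin and Lamperti (see Bertoin, 1996, Chapter III).

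\section{Explicit Results}\label{sec6}

\subsection{Linear Holding Costs and Exponential Demand}

Let $c(u)=cu$ with $c>0$, let $F_D(u)=1-e^{-\gamma u}$, and suppose $0<a<e^{-\gamma y}$. With $b_0:=c/(\lambda\bar\alpha\kappa)$ we have, for $x\ge z_0$,
\[
\ell(x)=-\frac1\gamma\ln(a+b_0e^{-x}),\qquad w(x)=\frac{c}{\beta\gamma}\,\frac{b_0}{b_0+ae^x}.
\]
The first formula is the base inventory found by CFS. Assumption \ref{A2} holds with $L=1$.

In both numerical examples of CFS, $X$ has volatility $\varsigma>0$ and no negative jumps. In this case let $\tilde\pi(\theta):=\ln\E[e^{-\theta X_1}]$, and let $\xi>0$ solve $\tilde\pi(\xi)=\beta$. Then (Bertoin, 1996, Chapter VII)
\[
\E[e^{-\theta M}]=\frac\beta\xi\cdot\frac{\theta-\xi}{\tilde\pi(\theta)-\beta}.
\]
Since $\tilde\pi(\theta)\sim\varsigma^2\theta^2/2$, \eqref{dlap} gives $d=\xi\varsigma^2/(2\beta)$. By Theorem \ref{loss}(i), the economic order quantity at a price $P\ge e^{z_0}$ satisfies
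\[
Q_K(\ln P)\sim\Big(\frac{6\,\xi\varsigma^2K}{c\gamma^2}\Big)^{1/3}\Big(\frac{b_0}{b_0+aP}\Big)^{2/3}.
\]

\subsection{Pure Jump Prices}

For the usual price models the index can be read from the characteristic exponent $\chi$, defined by $\E[e^{iuX_t}]=e^{-t\chi(u)}$. The following is a standard Wiener--Hopf computation, which we include for completeness.

\begin{proposition}\label{exponent}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $\E|X_1|<\infty$. Suppose that $\chi(u)=c_0u^{\alpha_0}(1+O(u^{-\epsilon}))$ as $u\to+\infty$, with $c_0\in\mathbb C\setminus\{0\}$, $\alpha_0\in(0,2]$ and $\epsilon>0$. Put
\[
\rho:=\frac{\alpha_0}2-\frac{\arg c_0}\pi .
\]
Then $U(h)\sim\vartheta h^\rho$ as $h\downarrow0$, for some $\vartheta>0$, and
\[
V_0-V_K\sim\frac12\Big(\frac{K}{\vartheta\,\Phi_\rho}\Big)^{2/(2+\rho)}\E\big[w(M)^{\rho/(2+\rho)};M>z_0\big].
\]
\end{proposition}
\begin{proof}
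Let $\Pi(dx):=\int_0^\infty t^{-1}e^{-\beta t}\,\Q(X_t\in dx)\,dt$. The Wiener--Hopf factorization (Bertoin, 1996, Chapter VI) and Frullani's integral give
\begin{gather*}
-\ln\E[e^{-\theta M}]=\int(1-e^{-\theta x^+})\,\Pi(dx),\\
\Upsilon(u):=\ln\big(1+\chi(u)/\beta\big)=\int(1-e^{iux})\,\Pi(dx).
\end{gather*}
Since $\E|X_t|=O(\sqrt t+t)$, we have $\int|x|\,\Pi(dx)<\infty$. We may therefore integrate the identity
\[
1-e^{-\theta x^+}=\frac1\pi\int_0^\infty\Big[\frac{\theta(1-\cos ux)}{\theta^2+u^2}+\frac{\theta^2\sin ux}{u(\theta^2+u^2)}\Big]du
\]
against $\Pi$ and exchange the integrals. This yields the formula of Baxter and Donsker (1957),
\[
-\ln\E[e^{-\theta M}]=\frac1\pi\int_0^\infty\frac{\theta\operatorname{Re}\Upsilon(u)}{\theta^2+u^2}\,du-\frac1\pi\int_0^\infty\frac{\theta^2\operatorname{Im}\Upsilon(u)}{u(\theta^2+u^2)}\,du .
\]
The function $\operatorname{Re}\Upsilon(u)-\alpha_0\ln^+u$ is bounded and converges at infinity. The function $\operatorname{Im}\Upsilon(u)-\one_{\{u>1\}}\arg c_0$ is integrable against $du/u$. As $\theta\to\infty$, the two terms on the right are therefore $\frac{\alpha_0}2\ln\theta$ and $-\frac{\arg c_0}\pi\ln\theta$, up to convergent errors. Thus $\theta^\rho\E[e^{-\theta M}]$ has a limit $l\in(0,\infty)$. Karamata's Tauberian theorem (Bingham et al., 1987, Section 1.7) gives $U(h)\sim lh^\rho/\Gamma(1+\rho)$, with Euler's gamma function. Now apply \eqref{rv}.
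\end{proof}

For a CGMY process with activity $Y\in(1,2)$, we have $\chi(u)=c_0u^Y+O(u)$ with $c_0>0$. For a normal inverse Gaussian process with drift $\mu$ and scale $\varsigma$,
\[
\chi(u)=-i\mu u+\varsigma\Big(\sqrt{a_1^2-(a_2+iu)^2}-\sqrt{a_1^2-a_2^2}\Big)=(\varsigma-i\mu)u+O(1).
\]
A process creeps upwards if it has a Gaussian part, or if it has bounded variation and positive drift. With bounded variation and negative drift, $T_0>0$ a.s.\ (Kyprianou, 2014, Chapters 6 and 7). Theorem \ref{loss} and Proposition \ref{exponent} give the following table. In every row the loss is asymptotic to a positive constant times the last entry.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
Log-price & $\rho$ & Order of $V_0-V_K$\\
\hline
Gaussian part, any jumps & $1$ & $K^{2/3}$\\
Bounded variation, positive drift & $1$ & $K^{2/3}$\\
CGMY, $1<Y<2$ & $Y/2$ & $K^{4/(4+Y)}$\\
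Normal inverse Gaussian & $\frac12+\frac1\pi\arctan\frac\mu\varsigma$ & $K^{2/(2+\rho)}$\\
Bounded variation, negative drift & $0$ & $K$\\
\hline
\end{tabular}
\end{center}

The condition $\delta<\beta$ does not restrict the ratio $\mu/\varsigma$, since both parameters can be scaled down together. Normal inverse Gaussian prices thus realize every exponent in $(2/3,1)$. For variance gamma prices, which have bounded variation, the exponent changes from $1$ to $2/3$ with the sign of the drift.

\section{Conclusions and Future Research}

For a non-perishable commodity with regular demand and holding costs, one scalar equation per price level gives an $(s,S)$ policy that is optimal up to $O(K)$. The fixed cost also exposes a feature of the price that the frictionless solution hides. Price models with the same $\delta$ and $\kappa$ have the same base inventory, whereas the scale of the lots and of the loss is set by the behaviour of $\Q(M\le h)$ near zero.

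We have not identified the exactly optimal policy for a given $K$, nor tried to optimize the constant in Theorem \ref{main}. Deterioration, which the general model of CFS allows, is not covered. It makes the purchase threshold of each unit move in time, so $U$ would have to be replaced by a probability of crossing a curve. Allowing the firm to sell is a further question, since a unit could then be traded many times.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Altarovici, A., Muhle-Karbe, J., \& Soner, H.M. (2015). Asymptotics for fixed transaction costs. \emph{Finance and Stochastics}, 19, 363--414.

Bank, P., \& El Karoui, N. (2004). A stochastic representation theorem with applications to optimization and obstacle problems. \emph{Annals of Probability}, 32, 1030--1067.

Baxter, G., \& Donsker, M.D. (1957). On the distribution of the supremum functional for processes with stationary independent increments. \emph{Transactions of the American Mathematical Society}, 85, 73--87.

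Bensoussan, A., Liu, R.H., \& Sethi, S.P. (2005). Optimality of an $(s,S)$ policy with compound Poisson and diffusion demands: a quasi-variational inequalities approach. \emph{SIAM Journal on Control and Optimization}, 44, 1650--1676.

Bertoin, J. (1996). \emph{L\'evy Processes}. Cambridge University Press.

Bingham, N.H., Goldie, C.M., \& Teugels, J.L. (1987). \emph{Regular Variation}. Cambridge University Press.

Cai, J., Rosenbaum, M., \& Tankov, P. (2017). Asymptotic lower bounds for optimal tracking: a linear programming approach. \emph{Annals of Applied Probability}, 27, 2455--2514.

Chiarolla, M.B., Ferrari, G., \& Stabile, G. (2015). Optimal dynamic procurement policies for a storable commodity with L\'evy prices and convex holding costs. \emph{European Journal of Operational Research}, 247, 847--858. arXiv:1409.0665.

Christensen, S., \& Salminen, P. (2017). Impulse control and expected suprema. \emph{Advances in Applied Probability}, 49, 238--257.

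Christensen, S., \& Sohr, T. (2020). A solution technique for L\'evy driven long term average impulse control problems. \emph{Stochastic Processes and their Applications}, 130, 7303--7337.

Framstad, N.C. (2014). The effect of small intervention costs on the optimal extraction of dividends and renewable resources in a jump-diffusion model. Memorandum 25/2014, Department of Economics, University of Oslo.

Guo, X., Kaminsky, P., Tomecek, P., \& Yuen, M. (2011). Optimal spot market inventory strategies in the presence of cost and price risk. \emph{Mathematical Methods of Operations Research}, 73, 109--137.

Kalymon, B.A. (1971). Stochastic prices in a single-item inventory purchasing model. \emph{Operations Research}, 19, 1434--1458.

Karatzas, I., \& Shreve, S.E. (1984). Connections between optimal stopping and singular stochastic control I. Monotone follower problems. \emph{SIAM Journal on Control and Optimization}, 22, 856--877.

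Kyprianou, A.E. (2014). \emph{Fluctuations of L\'evy Processes with Applications} (2nd ed.). Springer.

Levi, R., Roundy, R.O., \& Shmoys, D.B. (2006). Primal-dual algorithms for deterministic inventory problems. \emph{Mathematics of Operations Research}, 31, 267--284.

\O ksendal, B. (1999). Stochastic control problems where small intervention costs have big effects. \emph{Applied Mathematics and Optimization}, 40, 355--375.

Rosenbaum, M., \& Tankov, P. (2014). Asymptotically optimal discretization of hedging strategies with jumps. \emph{Annals of Applied Probability}, 24, 1002--1048.

Scarf, H. (1960). The optimality of $(S,s)$ policies in the dynamic inventory problem. In \emph{Mathematical Methods in the Social Sciences} (pp.\ 196--202). Stanford University Press.

Veinott, A.F. (1966). On the optimality of $(s,S)$ inventory policies: new conditions and a new proof. \emph{SIAM Journal on Applied Mathematics}, 14, 1067--1083.

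Yamazaki, K. (2017). Inventory control for spectrally positive L\'evy demand processes. \emph{Mathematics of Operations Research}, 42, 212--237.

Zheng, Y.-S. (1992). On properties of stochastic inventory systems. \emph{Management Science}, 38, 87--103.
\par}

\end{document}
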